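\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Wa}{\mathcal W_1}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }

\title{The critical regularity for continuous conditional law maps of
elliptic McKean--Vlasov equations with common noise on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
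The conditional law of a McKean--Vlasov equation with common noise is defined
outside a null set that depends on the initial law. Rough path theory gives a
version that is continuous in the initial law when the common noise
coefficient has more than two derivatives. We determine how many derivatives
are needed when the idiosyncratic noise is nondegenerate. We work on the torus
$\T^d$, with a Lipschitz drift and a Lipschitz, uniformly elliptic
idiosyncratic diffusion, and we measure regularity in the law by the
$1$-Wasserstein distance. For $d\ge2$ the critical H\"older exponent is
$2d/(d+2)$.

Above this exponent the conditional laws form a stochastic flow on the whole
space of probability measures, H\"older continuous of every order less than
one. Below it for $d\ge3$, and at Lipschitz regularity for $d=2$, we construct
autonomous equations for which every version is almost surely discontinuous.
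The endpoint remains open for $d\ge3$. The same exponent decides whether
networks fed with Fourier moments of the initial law and a truncated signature
of the noise can always approximate the conditional law uniformly over all
initial laws.
\end{abstract}

\section{Introduction}

A large population exposed to individual shocks $B$ and to a common shock $W$
is modelled by the McKean--Vlasov equation
\begin{equation}\label{eq:mkv}
dX_t=b(X_t,\mu_t)\,dt+\sigma(X_t,\mu_t)\,dB_t+f(X_t,\mu_t)\,dW_t,
\qquad \mu_t=\mathcal L(X_t\mid W);
\end{equation}
see Carmona and Delarue \cite{CD}. For Lipschitz coefficients, It\^o theory
solves \eqref{eq:mkv} for one initial law at a time. One often wants to fix
the scenario $W$ and let the initial law vary. This is the case in the work of
Agram, Hmioui and Rems \cite{AHR}, who approximate the map
$(\mu_0,W)\mapsto\mu_t$ by a network that reads finitely many Fourier moments
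of $\mu_0$ and a truncated signature of $W$. Their approximation is uniform on
compact sets of initial laws because this map is continuous. They obtain the
continuity from the rough path theory of Friz, Hocquet and L\^e \cite{FHL},
which for Brownian noise asks for more than two derivatives of $f$. How much of
the gap between one derivative and two is really needed for the conditional
law to be a continuous function of the initial law?

Neither of the two standard tools answers this question. In finite dimension,
Lipschitz coefficients give a continuous flow by Kolmogorov's criterion
\cite{Kunita}, but the criterion needs moments of order larger than the
dimension of the state space, which is infinite here. Pathwise arguments do
not depend on the dimension, but they stop at two derivatives. Indeed, Davie
\cite{Davie} showed that uniqueness for a rough equation driven by a Brownian
path can fail for a $C^{2-\varepsilon}$ vector field chosen after the path.

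We show that, with elliptic idiosyncratic noise on $\T^d$, $d\ge2$, the answer
is the exponent
\[
\gamma_d=\frac{2d}{d+2}.
\]
Let $b$ and $\sigma$ be Lipschitz, let $\sigma$ be uniformly elliptic, and let
$f$ be of class $C^\gamma$ in $(x,\mu)$, all with respect to the Wasserstein
distance $\Wa$. If $\gamma>\gamma_d$, the conditional laws form a continuous
stochastic flow on the space of all probability measures
(Theorem~\ref{thm:flow}). Thus any $\gamma>1$ suffices in dimension two, and
any $\gamma>6/5$ in dimension three. If $d\ge3$ and $\gamma<\gamma_d$, or if
$d=2$ and $f$ is only required to be Lipschitz, there are equations with no
continuous version (Theorem~\ref{thm:counter}). Since $\gamma_d\to2$, no
exponent below the rough path exponent works in all dimensions.

The value of $\gamma_d$ comes from two counts over a short time $\tau$. First,
the idiosyncratic noise erases all but about $\tau^{-d/2}$ degrees of freedom
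of the difference of two laws. Second, if $W$ has its typical rough path
regularity, the distance between two given solutions is controlled in $L^p$
for $p$ almost as large as $\tau^{-\gamma/(2-\gamma)}$. The usual martingale
estimates reach only $p\approx\tau^{-1}$. We obtain the gain by integrating
the slow part of the integrand pathwise and only its fast part as a
martingale. Kolmogorov's condition that the moment exceed the dimension then
reads $\gamma/(2-\gamma)>d/2$, which is $\gamma>\gamma_d$. When the reverse
inequality holds, the surviving Fourier modes of the initial law can record
enough signs of increments of $W$ to amplify an arbitrarily small displacement
to a fixed size.

For the architecture of \cite{AHR} this gives a dichotomy
(Theorem~\ref{thm:net}). Above $\gamma_d$, a single network approximates the
conditional law simultaneously for all initial laws, including laws chosen
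with knowledge of the scenario. In the counterexamples no rule based on
finitely many Fourier moments can do so, even if it reads the entire noise
path.

The closest earlier results are the rough path theories of Coghi and Nilssen
\cite{CN} and of Friz, Hocquet and L\^e \cite{FHL}. They need more regularity
than we do, but they are set on $\R^d$, do not use ellipticity, and also give
continuity in the rough path. Stochastic flows may fail to exist in infinite
dimension, as examples of Skorokhod and Mohammed show; see \cite{GP,MZZ}. For
classes of stochastic partial differential equations they have been
constructed by transformations or by pathwise estimates
\cite{Flandoli,MZZ,FGG,EW}.

Several ingredients of our proofs are borrowed. Lemma~\ref{lem:apriori} is an
a priori bound of the type proved in \cite{FHL0}, obtained here by combining
Davie's discrete induction \cite{Davie} with the two estimates of L\^e's
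stochastic sewing lemma \cite{Le}. Lemma~\ref{lem:gauss} uses the one step
method of Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR}.
The iterated coverings in Lemma~\ref{lem:nets} follow the construction of
exponential attractors \cite{EFNT}, and chaining is a familiar tool for finite
dimensional flows \cite{Sch}. The counterexample uses Davie's idea of a vector
field tuned to the Brownian path, but our coefficient is deterministic and the
tuning is stored in the initial law. The new points are the high moment
estimate of Proposition~\ref{prop:step}, its use in a chaining argument on the
space of measures, and the matching counterexamples.

The positive results are proved on the torus only, and they do not assert
continuity in the rough path topology. The counterexamples also work on
$\R^d$. They use a general nonlinear dependence on the law, so the threshold
may be lower for special interactions such as pairwise ones. We do not settle
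the case $\gamma=\gamma_d$ for $d\ge3$.

Section~2 fixes the notation and recalls the classical theory. Section~3
constructs the flow, Section~4 gives the counterexamples, and Section~5 draws
the consequences for conditional cylindrical networks.

\section{Setting and notation}

We introduce in turn the spaces, the classes of coefficients, the conditional
law map and the networks. The letters $c,C$ denote positive constants that may
change from line to line. They may depend on the coefficients, the dimensions
and the fixed exponents, but never on the initial laws.

\subsection{Spaces}

Let $\T^d=(\R/2\pi\mathbb Z)^d$ and let $\cP$ be the set of probability
measures on $\T^d$. For a finite signed measure $\rho$ of mass zero put
\[
\|\rho\|=\sup\Bigl\{\int\varphi\,d\rho:\operatorname{Lip}(\varphi)\le1\Bigr\}.
\]
Then $\Wa(\mu,\nu)=\|\mu-\nu\|$, and $(\cP,\Wa)$ is compact. Distances to sets
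refer to this norm. We write $\|\cdot\|_{\TV}$ for the total variation norm and
$\widehat\mu(k)=\int e^{ik\cdot x}\mu(dx)$ for $k\in\mathbb Z^d$. Particles
move in $\R^d$, and their laws are read modulo $2\pi$ unless stated otherwise.

We work on a product space $\Omega^0\times\Omega^1$. The first factor is the
Wiener space of the $q$-dimensional Brownian motion $W$, and $\cF^0_{s,t}$ is
the completed $\sigma$-field of its increments on $[s,t]$. The second factor
carries the initial conditions and the independent Brownian motion $B$. The
expectations on the two factors are $\E^0$ and $\E^1$. We write $\E^1_s$ for
the conditional expectation on $\Omega^1$ given the initial conditions and
$B|_{[0,s]}$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega^0)$. A tilde marks
a copy of a random variable on a second copy of $\Omega^1$, with expectation
$\widetilde\E^1$.

Increments are written $Y_{s,t}=Y_t-Y_s$, and
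$\mathbb W_{s,t}=\int_s^tW_{s,r}\otimes dW_r$ is the iterated It\^o integral.
For an exponent $\alpha\in(1/3,1/2)$ to be fixed in Section~3, define
\[
G_{s,\tau}=\bigl\{|W_{u,v}|\le(v-u)^\alpha\text{ and }
|\mathbb W_{u,v}|\le(v-u)^{2\alpha}\text{ for all }s\le u\le v\le s+\tau\bigr\}
\in\cF^0_{s,s+\tau}.
\]
The Brownian rough path is H\"older continuous of every order below $1/2$
\cite[Chapter~3]{FH}. Hence, almost surely, for every $T$,
\begin{equation}\label{eq:good}
G_{s,\tau}\text{ occurs for all }s\le T\text{ as soon as $\tau$ is small enough.}
\end{equation}

\subsection{Coefficients}

The coefficients are defined on $\T^d\times\cP$. Our standing assumption is
\begin{equation}\tag{A}\label{eq:A}
b\text{ and }\sigma\text{ are Lipschitz},\qquad
\sigma\sigma^\top\ge cI_d\text{ for some }c>0.
\end{equation}
Let $\gamma=1+\beta$ with $0<\beta<1$. We say that
$f:\T^d\times\cP\to\R^{d\times q}$ is of class $C^\gamma$ if it has a gradient
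$\partial_xf(x,\mu)$ and a Lions derivative $\partial_\mu f(x,\mu,y)$ that are
$\beta$-H\"older continuous jointly in all their arguments. The Lions
derivative is understood in the sense that
\[
\frac{d}{du}f\bigl(x,\mathcal L(Y+uZ)\bigr)
=\E\bigl[\partial_\mu f\bigl(x,\mathcal L(Y+uZ),Y+uZ\bigr)Z\bigr]
\]
for all square integrable random vectors $Y,Z$. By compactness all these
functions are bounded, so $f$ is Lipschitz. An example is
$f(x,\mu)=F(x,\int K(x,y)\mu(dy))$ with $F$ and $K$ of class $C^\gamma$.

\subsection{The conditional law map}

Let $\Phi_{s,t}(\mu)$ be the conditional law at time $t$ of the solution of
\eqref{eq:mkv} started at time $s$ with law $\mu$. The following facts are
classical.

\begin{proposition}[It\^o theory]\label{prop:ito}
Let $b,\sigma,f$ be Lipschitz.
\begin{enumerate}
\item[(i)] The map $(\mu,\omega^0)\mapsto\Phi_{s,t}(\mu)$ can be chosen
$\mathcal B(\cP)\otimes\cF^0_{s,t}$-measurable. For fixed $s$ and $\mu$ it is
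almost surely continuous in $t$.
\item[(ii)] For fixed $s\le u$ and $\mu$, almost surely
$\Phi_{s,t}(\mu)=\Phi_{u,t}(\Phi_{s,u}(\mu))$ for all $t\ge u$.
\item[(iii)] $\E^0\sup_{s\le t\le s+T}\Wa(\Phi_{s,t}(\mu),\Phi_{s,t}(\nu))^2
\le C_T\Wa(\mu,\nu)$.
\item[(iv)] For fixed $\mu$, the field $(s,t)\mapsto\Phi_{s,t}(\mu)$ has a
continuous modification.
\end{enumerate}
\end{proposition}

\begin{proof}
For well posedness, (i) and (ii), see \cite[Section~2.1]{CD} and \cite{PWei}.
Two solutions driven by the same noises satisfy
$\E\sup_{s\le t\le s+T}|X_t-Y_t|^p\le C_{p,T}\E|X_s-Y_s|^p$ for $p\ge2$, by
Gronwall's lemma. This gives (iii), because $\T^d$ is bounded. It also shows
that the solutions started from one random variable at times $s,s'\le T$, and
kept constant before, are at uniform distance at most $C_{p,T}|s-s'|^{1/2}$ in
$L^p$. Kolmogorov's criterion in the variable $s$ gives (iv).
\end{proof}

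By (i) and independence, an estimate for $\Phi_{s,t}$ at deterministic initial
laws also holds, conditionally on $\cF^0_{0,s}$, at $\cF^0_{0,s}$-measurable
initial laws. We use this without further comment.

\subsection{Conditional cylindrical networks}

We use the periodic form of the architecture in \cite{AHR}. Fix $t>0$. Let
$E_L(\mu)=(\widehat\mu(k))_{|k|\le L}$, and let $S_M$ be the Stratonovich
signature of $(s,W_s)_{s\le t}$ truncated at level $M$. A mixture density
network $\widehat N$ maps $(E_L(\mu),S_M)$ to a finite mixture of Gaussian laws
wrapped on $\T^d$, with weights computed by a feedforward network and a softmax
layer. A cylindrical network \cite{PWarin} is a map
$(x,\nu)\mapsto\Psi(x,\int\varphi\,d\nu)$, where $\varphi$ is a Lipschitz vector
valued function and $\Psi$ is a feedforward network that reads $x$ through
$(\cos x_i,\sin x_i)_{i\le d}$. The activation is bounded, Lipschitz and
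nonconstant.

\section{Continuity above the critical exponent}

This section constructs the flow. Three lemmas lead to two estimates on a
single short time step. A fourth lemma iterates these estimates, and the
theorem follows by chaining.

Throughout the section \eqref{eq:A} holds, and $f$ is of class $C^\gamma$ with
$\gamma=1+\beta\in(1,2)$ and $\gamma>\gamma_d$. The last inequality is
equivalent to $(1+\beta)/(1-\beta)>d/2$. We may therefore choose $\lambda$, and
then $a$, such that
\[
\frac d2<\lambda<\frac{1+\beta}{1-\beta},\qquad
\frac1{1-\beta}<a<\frac2{1-\beta},\qquad 1+a\beta>\lambda .
\]
Then $a>1+a\beta>\lambda$, so the four numbers
\begin{equation}\label{eq:exponents}
1-a(1-\alpha-\alpha\beta),\quad 1-\alpha-a(1-2\alpha),\quad
\tfrac{1-\lambda}2+a\alpha\beta,\quad \tfrac{1-\lambda}2+(a-1)\alpha
\end{equation}
are positive at $\alpha=1/2$. Fix $\alpha\in(1/(2+\beta),1/2)$ for which they
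are still positive. Finally, fix $\eta>0$ such that $3\eta$ is smaller than
these four numbers and than $\alpha$, and such that
\begin{equation}\label{eq:gap}
\lambda-\eta>d/2 .
\end{equation}
In the lemmas and in Proposition~\ref{prop:step}, ``small'' means below a
deterministic threshold that does not depend on the initial laws.

\begin{lemma}[Pathwise a priori bound]\label{lem:apriori}
Let $X$ solve \eqref{eq:mkv} and let $h=t-s>0$ be small. Almost surely on
$G_{s,h}$,
\[
\E^1_s|X_{s,t}|^2\le Ch^{2\alpha},\qquad
\E^1_s\bigl|X_{s,t}-\sigma(X_s,\mu_s)B_{s,t}-f(X_s,\mu_s)W_{s,t}\bigr|^2
\le Ch^{6/5}.
\]
\end{lemma}

\begin{proof}
\emph{A discrete scheme.}
For $w,w'\in\R^q$ put
\[
f'(x,\mu)(w\otimes w')=\Bigl(\partial_xf(x,\mu)[f(x,\mu)w]
+\int\partial_\mu f(x,\mu,y)[f(y,\mu)w]\,\mu(dy)\Bigr)w'.
\]
The function $f'$ is bounded and $\beta$-H\"older. Divide $[s,t]$ into $n$ equal
steps. Starting from $\xi_s=X_s$, define for consecutive grid points $u<u^+$
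\[
\xi_{u,u^+}=b_u(u^+-u)+\sigma_uB_{u,u^+}+f_uW_{u,u^+}+f'_u\mathbb W_{u,u^+}.
\]
The subscript $u$ means evaluation at $(\xi_u,m_u)$, where $m_u$ is the law of
$\xi_u$ on $\Omega^1$. This is the Euler scheme perturbed by martingale
differences of total variance $O(1/n)$. By the usual Gronwall argument,
$\xi_t\to X_t$ in $L^2(\Omega^0\times\Omega^1)$. It therefore suffices to prove
the two bounds for $\xi$, uniformly in $n$, for a fixed
$\omega^0\in G_{s,h}$.

\step{The remainder.}
For grid points $u<v$ let
\[
J_{u,v}=\sum_{u\le r<v}\bigl(f_rW_{r,r^+}+f'_r\mathbb W_{r,r^+}\bigr)
-f_uW_{u,v}-f'_u\mathbb W_{u,v}.
\]
Fix $1<\kappa<(2+\beta)\alpha$. We claim that, with $\ell=v-u$,
\begin{equation}\label{eq:J}
(\E^1_u|J_{u,v}|^2)^{1/2}\le\ell^{3/5},\qquad |\E^1_uJ_{u,v}|\le\ell^\kappa .
\end{equation}
The coefficients are bounded and the terms in $B$ form a martingale on
$\Omega^1$. Hence \eqref{eq:J} for a pair $(u,v)$ implies
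\begin{equation}\label{eq:Jcons}
(\E^1_u|\xi_{u,v}|^2)^{1/2}+\Wa(m_u,m_v)\le C\ell^\alpha,\qquad
|\E^1_u[\xi_{u,v}-f_uW_{u,v}]|\le C\ell^{2\alpha}.
\end{equation}

We prove \eqref{eq:J} by induction on the number of steps. For one step,
$J_{u,v}=0$. Otherwise choose a grid point $r$ with $r-u\le2\ell/3$ and
$v-r\le2\ell/3$. Chen's relation gives $J_{u,v}=J_{u,r}+J_{r,v}+D$, where
\[
D=(f_{u,r}-f'_uW_{u,r})W_{r,v}+f'_{u,r}\mathbb W_{r,v}.
\]
By \eqref{eq:Jcons} for $(u,r)$ we have $(\E^1_u|D|^2)^{1/2}\le C\ell^{2\alpha}$
and $\E^1_u|f'_{u,r}|\le C\ell^{\alpha\beta}$. Next, set
\[
\mathcal DY=\partial_xf(\xi_u,m_u)Y
+\widetilde\E^1\bigl[\partial_\mu f(\xi_u,m_u,\widetilde\xi_u)\widetilde Y\bigr].
\]
This operator is bounded on $L^\infty(\Omega^1)$, commutes with $\E^1_u$, and
satisfies $\mathcal D(f_uW_{u,r})=f'_uW_{u,r}$. Taylor's formula gives
\[
|f_{u,r}-\mathcal D\xi_{u,r}|\le
C\bigl(|\xi_{u,r}|^\gamma+\E^1|\xi_{u,r}|^\gamma\bigr).
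\]
As $\gamma<2$, \eqref{eq:Jcons} yields
$|\E^1_u[f_{u,r}-f'_uW_{u,r}]|\le C\ell^{\gamma\alpha}$, and so
$|\E^1_uD|\le C\ell^{(2+\beta)\alpha}$. The variables $J_{u,r}$ and
$J_{r,v}-\E^1_rJ_{r,v}$ are orthogonal under $\E^1_u$. The induction hypothesis
therefore gives
\begin{align*}
(\E^1_u|J_{u,v}|^2)^{1/2}&\le(2/3)^{1/10}\ell^{3/5}+\ell^\kappa+C\ell^{2\alpha},\\
|\E^1_uJ_{u,v}|&\le(2/3)^{\kappa-1}\ell^\kappa+C\ell^{(2+\beta)\alpha}.
\end{align*}
Since $2\alpha>3/5$ and $(2+\beta)\alpha>\kappa$, this proves \eqref{eq:J} when
$h$ is small.

The first bound of the lemma is now \eqref{eq:Jcons}. For the second, note that
\eqref{eq:Jcons} bounds the conditional $L^2$ norm of
$\sum_u(\sigma_u-\sigma_s)B_{u,u^+}$ by $Ch^{\alpha+1/2}$. The remaining terms
are the drift, $f'_s\mathbb W_{s,t}$ and $J_{s,t}$, whose norms are at most
$Ch^{3/5}$.
\end{proof}

\begin{lemma}[Gaussian approximation in total variation]\label{lem:gauss}
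Let $\tau$ be small. Let $P$ be the law of $X_\tau$ on $\R^d$ given $W$ and the
initial conditions, and let $\Gamma$ be the Gaussian law with mean
$X_0+f(X_0,\mu_0)W_\tau$ and covariance $\tau\sigma\sigma^\top(X_0,\mu_0)$.
Almost surely on $G_{0,\tau}$, we have $\|P-\Gamma\|_{\TV}\le C\tau^{1/20}$.
\end{lemma}

\begin{proof}
For $h=2^{-i}\tau$, $i\ge0$, and $s=\tau-h$, let $P_h$ be the law of
\[
X_s+\sigma(X_s,\mu_s)B_{s,\tau}+f(X_s,\mu_s)W_{s,\tau}
\]
under the same conditioning. Then $P_\tau=\Gamma$, and
$\Wa(P_h,P)\le Ch^{3/5}$ on $\R^d$ by Lemma~\ref{lem:apriori}. By ellipticity,
$P_h$ is a mixture of Gaussian laws with covariance at least $chI_d$, so its
density satisfies $\|\nabla p_h\|_{L^1}\le Ch^{-1/2}$. Comparing $p_h-p_{h/2}$
with its convolution with a Gaussian kernel of width $\ell=h^{11/20}$, we get
\[
\|p_h-p_{h/2}\|_{L^1}\le C\ell h^{-1/2}+C\ell^{-1}\Wa(P_h,P_{h/2})\le Ch^{1/20}.
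\]
Thus $P_h$ converges in total variation, necessarily to $P$, and summation over
$i$ gives the claim.
\end{proof}

The next lemma is the source of the exponent. For a path $z$ on $[0,\tau]$ with
values in a separable Hilbert space $H$, put
\[
[z]=\sup_{0\le s<t\le\tau}\frac{|z_{s,t}|_H}{((t-s)/\tau)^\alpha},
\qquad\text{and let}\qquad \varpi(r)=r^{\alpha\beta}+(r/\tau)^\alpha .
\]
Let $\varsigma=\sup\{t\le\tau:G_{0,t}\text{ occurs}\}$. This is a stopping time,
and $\{\varsigma\ge t\}=G_{0,t}$ for $t\le\tau$.

\begin{lemma}[High moments of stochastic integrals]\label{lem:split}
Let $\tau$ be small and $p=\tau^{-\lambda}$. Let $\Delta$ be a continuous
$H^q$-valued process adapted to $W$. Let $N$ be any random variable such that
$|\Delta_t|\le N$ and $|\Delta_{s,t}|\le N\varpi(t-s)$ for
$0\le s\le t\le\varsigma$. Then
\[
\Bigl\|\Bigl[\int_0^{\cdot\wedge\varsigma}\Delta\,dW\Bigr]\Bigr\|_p
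\le\tau^{2\eta}\|N\|_p .
\]
\end{lemma}

\begin{proof}
Let $r_l=2^{-l}\tau$ and $\Delta^l_t=\Delta_{r_l\lfloor t/r_l\rfloor}$. Choose
$n$ such that $\tau^a/2<r_n\le\tau^a$.

\step{The slow part.}
The process $\Delta^{l+1}-\Delta^l$ is bounded by $N\varpi(r_l)$ up to time
$\varsigma$. Its intervals of constancy cut $[s,t]\subset[0,\varsigma]$ into at
most $2^{l+1}$ pieces. The definition of $\varsigma$ and the concavity of
$r\mapsto r^\alpha$ give
\[
\Bigl|\int_s^t(\Delta^{l+1}-\Delta^l)\,dW\Bigr|
\le N\varpi(r_l)2^{(l+1)(1-\alpha)}(t-s)^\alpha .
\]
The seminorm of this stopped integral is thus at most
$2N\tau r_l^{\alpha-1}\varpi(r_l)$. Both terms of $r^{\alpha-1}\varpi(r)$ are
negative powers of $r$. Summing over $l<n$ and adding the integral of
$\Delta^0$, we obtain the pathwise bound
\[
\Bigl[\int_0^{\cdot\wedge\varsigma}\Delta^n\,dW\Bigr]
\le CN\bigl(\tau^\alpha+\tau r_n^{\alpha-1}\varpi(r_n)\bigr).
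\]

\step{The fast part.}
Let $I=\int_0^{\cdot\wedge\varsigma}(\Delta-\Delta^n)\,dW$. In a Hilbert space
the Burkholder--Davis--Gundy inequality holds for $p\ge2$ with constant
$C\sqrt p$; see \cite{Seidler}. Hence
$\|I_{s,t}\|_p\le C\sqrt{p(t-s)}\,\varpi(r_n)\|N\|_p$. The dyadic decomposition
of an interval gives $[I]\le C\sum_l2^{l\alpha}\max_i|I_{ir_l,(i+1)r_l}|$, and
therefore
\[
\|[I]\|_p\le C\sqrt{p\tau}\,\varpi(r_n)\|N\|_p\sum_{l\ge0}2^{l(\alpha+1/p-1/2)}.
\]
The last sum is bounded uniformly for small $\tau$.

The product $(\tau r_n^{\alpha-1}+\sqrt{p\tau})\varpi(r_n)$ has four terms. Up
to constants, they are the powers of $\tau$ with the exponents
\eqref{eq:exponents}. The two parts together are thus bounded by
$C\tau^{3\eta}\|N\|_p$.
\end{proof}

\begin{proposition}[One step estimates]\label{prop:step}
Let $\tau$ be small and $p=\tau^{-\lambda}$. There is a deterministic linear
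space $\mathcal V_\tau$ of signed measures of mass zero, of dimension at most
$C\tau^{-d/2}$, such that for all $s\ge0$ and $\mu,\nu\in\cP$,
\begin{align}
\Bigl\|1_{G_{s,\tau}}\sup_{s\le t\le s+\tau}
\Wa\bigl(\Phi_{s,t}(\mu),\Phi_{s,t}(\nu)\bigr)\Bigr\|_p
&\le(1+\tau^\eta)\Wa(\mu,\nu),\label{eq:growth}\\
\bigl\|1_{G_{s,\tau}}\dist\bigl(\Phi_{s,s+\tau}(\mu)-\Phi_{s,s+\tau}(\nu),
\mathcal V_\tau\bigr)\bigr\|_p&\le\tfrac1{100}\Wa(\mu,\nu).\label{eq:flat}
\end{align}
\end{proposition}

\begin{proof}
The equation is autonomous, so we take $s=0$. Let $\varepsilon=\Wa(\mu,\nu)$.
Choose a bounded pair $\xi=(X_0,Y_0)$, of law $\pi$, with marginals $\mu,\nu$
modulo $2\pi$ and $\E^1|X_0-Y_0|=\varepsilon$. Let $X,Y$ be the corresponding
solutions, driven by the same noises, with conditional laws $\mu_t,\nu_t$. Put
$Z=X-Y$.

\step{Regularity of the integrand.}
For fixed $\xi$, we regard $Z$ as a process on $\Omega^0$ with values in the
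Hilbert space $H$ of square integrable $\R^d$-valued functionals of $B$. Write
$[Z]_\xi$ for the seminorm of $Z_{\cdot\wedge\varsigma}$, and set
\[
n_\xi=|Z_0|+[Z]_\xi,\qquad \bar n=\int n_\xi\,\pi(d\xi).
\]
For $t\le\varsigma$ we have $|Z_t|_H\le n_\xi$ and
$\Wa(\mu_t,\nu_t)\le\E^1|Z_t|\le\bar n$. By the mean value formula,
\[
\Delta_t:=f(X_t,\mu_t)-f(Y_t,\nu_t)
=A_tZ_t+\widetilde\E^1[\bar A_t\widetilde Z_t],
\]
where $A_t$ and $\bar A_t$ are the averages of $\partial_xf$ and
$\partial_\mu f$ along the segment from $Y_t$ to $X_t$. They are bounded, and
with $U=|X_{s,t}|+|Y_{s,t}|$ they satisfy
\[
|A_{s,t}|\le C(U+\E^1U)^\beta,\qquad
|\bar A_{s,t}|\le C(U+\E^1U+\widetilde U)^\beta .
\]
Let $s<t\le\varsigma$ and write
\[
\Delta_{s,t}=A_tZ_{s,t}+\widetilde\E^1[\bar A_t\widetilde Z_{s,t}]
+A_{s,t}Z_s+\widetilde\E^1[\bar A_{s,t}\widetilde Z_s].
\]
The first two terms have norm at most $C(n_\xi+\bar n)((t-s)/\tau)^\alpha$.
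Lemma~\ref{lem:apriori} gives $\E^1_sU^2\le C(t-s)^{2\alpha}$, and $Z_s$ is
known at time $s$. Conditioning at time $s$, on $\Omega^1$ and on its copy, we
find that the last two terms have norm at most
$C(n_\xi+\bar n)(t-s)^{\alpha\beta}$. These bounds hold almost surely for
rational times, and then for all times by continuity. So for $\pi$-almost
every $\xi$, Lemma~\ref{lem:split} applies with $N=C(n_\xi+\bar n)$.

\step{Growth of the distance.}
Up to time $\varsigma$, the $dt$ and $dB$ integrals in the equation for $Z$ have
increments of $H$-norm at most $C(n_\xi+\bar n)\sqrt{t-s}$. This follows from
the Lipschitz bounds and It\^o's isometry with $\omega^0$ fixed. Hence
\[
\|[Z]_\xi\|_p\le C\tau^{2\eta}\bigl(\|n_\xi\|_p+\|\bar n\|_p\bigr).
\]
The number $Q=\int\|[Z]_\xi\|_p\,\pi(d\xi)$ is finite by Kolmogorov's criterion,
because the coefficients are bounded. Minkowski's inequality gives
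$\|\bar n\|_p\le\varepsilon+Q$, so $Q\le C\tau^{2\eta}(\varepsilon+Q)$. For small
$\tau$ it follows that
\begin{equation}\label{eq:rigid}
\Bigl\|1_{G_{0,\tau}}\sup_{t\le\tau}\E^1|Z_t-Z_0|\Bigr\|_p\le Q\le\tau^\eta\varepsilon .
\end{equation}
This proves \eqref{eq:growth}.

\step{Reduction to finitely many modes.}
We work on $G_{0,\tau}$ and approximate $\mu_\tau-\nu_\tau$ three times. Let
$\mathsf T_z$ denote translation of measures by $-z$, and let $P,\Gamma$ be as
in Lemma~\ref{lem:gauss}, projected on $\T^d$. First, replacing $Y_\tau$ by
$X_\tau-Z_0$ changes $\mu_\tau-\nu_\tau$ into
\[
\rho_1=\int(P-\mathsf T_{Z_0}P)\,d\pi,
\]
at a cost of at most $\E^1|Z_\tau-Z_0|$ in norm. Second, every signed measure
$m$ satisfies $\|m-\mathsf T_zm\|\le|z|\,\|m\|_{\TV}$. By
Lemma~\ref{lem:gauss}, the measure
\[
\rho_2=\int(\Gamma-\mathsf T_{Z_0}\Gamma)\,d\pi
\]
is therefore within $C\tau^{1/20}\varepsilon$ of $\rho_1$. Third, ellipticity
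gives $\|\rho_2\|_{\TV}\le C\tau^{-1/2}\varepsilon$. Move the mass of $\rho_2$ to
the nearest points of a regular grid of mesh comparable to $c\sqrt\tau$. If $c$
is a small enough constant, this costs at most $\varepsilon/200$.

Let $\mathcal V_\tau$ be the space of measures of mass zero on this grid. By
\eqref{eq:rigid}, the left side of \eqref{eq:flat} is at most
$(\tau^\eta+C\tau^{1/20}+1/200)\varepsilon$, which is at most $\varepsilon/100$
for small $\tau$.
\end{proof}

We now iterate these estimates. For $n\ge1$ let
$G^n_{s,\tau}=\bigcap_{i<n}G_{s+i\tau,\tau}$.

\begin{lemma}[Expansion and random nets]\label{lem:nets}
Let $\tau$ be small and $s\ge0$.
\begin{enumerate}
\item[(a)] For $\mu,\nu\in\cP$ and $n\ge1$, the probability that $G^n_{s,\tau}$
occurs and
\[
\sup_{s\le t\le s+n\tau}\Wa\bigl(\Phi_{s,t}(\mu),\Phi_{s,t}(\nu)\bigr)
>e^{2n\tau^\eta}\Wa(\mu,\nu)
\]
is at most $\exp(-n\tau^{\eta-\lambda})$.
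\item[(b)] Let $R\le1/\tau$ be an integer with
$e^R\ge2\operatorname{diam}\cP$, and let $u=s+2R\tau$. There is a family $\cZ$
of at most $\exp(CR\tau^{-d/2})$ random elements of $\cP$, each
$\cF^0_{s,u}$-measurable, with the following property. For every $\mu\in\cP$,
the probability that $G^{2R}_{s,\tau}$ occurs and
$\dist(\Phi_{s,u}(\mu),\cZ)>e^{-R}$ is at most $\exp(-R\tau^{-\lambda})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\tau^{-\lambda}$ and $t_i=s+i\tau$.

(a) On each step, divide the largest distance between the two solutions by
their distance at the start of the step, with $0/0=1$. These ratios are at
least one, so their product bounds the total expansion. Successive conditioning
in \eqref{eq:growth} bounds the $L^p$ norm of the product on $G^n_{s,\tau}$ by
$e^{n\tau^\eta}$. Markov's inequality gives the claim.

(b) Let $\mathcal N$ be a $1/300$-net of the unit ball of $\mathcal V_\tau$ with
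at most $601^{\dim\mathcal V_\tau}$ points, and let
$\mathcal A=\bigcup_{i=-3R}^Re^i\mathcal N$. Then
$|\mathcal A|\le\exp(C\tau^{-d/2})$. If $\rho$ is a difference of two
probability measures, a nearest point to $\rho$ in $\mathcal V_\tau$ has norm at
most $2\|\rho\|\le e^R$. Choosing the smallest scale $e^i$ that contains this
point, we get
\begin{equation}\label{eq:alphabet}
\dist(\rho,\mathcal A)\le\dist(\rho,\mathcal V_\tau)+\tfrac1{50}\|\rho\|
+\tfrac1{100}e^{-3R}.
\end{equation}
Let $\Pi$ be a Borel nearest point map from signed measures of mass one to the
compact set $\cP$. It satisfies $\|\Pi m-\nu\|\le2\|m-\nu\|$ for $\nu\in\cP$.
For a deterministic word $(v_0,\dots,v_{2R-1})\in\mathcal A^{2R}$, let $y_0$ be
the uniform law and
\[
y_{i+1}=\Pi\bigl(\Phi_{t_i,t_{i+1}}(y_i)+v_i\bigr).
\]
The family $\cZ$ consists of the endpoints $y_{2R}$ of all words.

Given $\mu$, put $x_i=\Phi_{s,t_i}(\mu)$. Choose a random word by letting $v_i$
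be the first nearest point of $\mathcal A$ to
$\Phi_{t_i,t_{i+1}}(x_i)-\Phi_{t_i,t_{i+1}}(y_i)$. Then $y_i$ is
$\cF^0_{s,t_i}$-measurable, and $y_{2R}$ coincides with a member of $\cZ$. Let
$e_0=\Wa(x_0,y_0)$ and $e_i=1_{G^i_{s,\tau}}\Wa(x_i,y_i)$. By
\eqref{eq:growth}, \eqref{eq:flat} and \eqref{eq:alphabet},
\[
\|e_{i+1}\|_p\le2\bigl(\tfrac1{100}+\tfrac2{50}\bigr)\|e_i\|_p+\tfrac1{50}e^{-3R}
=\tfrac1{10}\|e_i\|_p+\tfrac1{50}e^{-3R}.
\]
Hence $\|e_{2R}\|_p\le100^{-R}e^R+e^{-3R}/45\le e^{-2R}$, and Markov's
inequality concludes the proof.
\end{proof}

\begin{theorem}[Continuous flow of conditional laws]\label{thm:flow}
Let $d\ge1$, assume \eqref{eq:A}, and let $f$ be of class $C^\gamma$ with
$1<\gamma<2$ and $\gamma>2d/(d+2)$. Then $\Phi$ has a modification with the
following properties outside a single null set.
\begin{enumerate}
\item[(i)] The map $(s,t,\mu)\mapsto\Phi_{s,t}(\mu)$ is continuous on
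$\{0\le s\le t\}\times\cP$.
\item[(ii)] $\Phi_{u,t}\circ\Phi_{s,u}=\Phi_{s,t}$ for all $s\le u\le t$.
\item[(iii)] For all $T>0$ and $\theta\in(0,1)$ there is a finite random
constant $K$ such that
\[
\sup_{0\le s\le t\le T}\Wa\bigl(\Phi_{s,t}(\mu),\Phi_{s,t}(\nu)\bigr)
\le K\,\Wa(\mu,\nu)^\theta\qquad\text{for all }\mu,\nu\in\cP .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first build an event on which all the nets of Lemma~\ref{lem:nets} behave
well. Each solution is close to the nets at very small times, on a time scale
that depends on the solution. On our event this closeness propagates to a time
scale that is the same for all solutions, and it yields a common modulus of
continuity.

Fix an integer $T\ge1$ and $\varepsilon\in(0,1/4)$. Constants may now depend on
both. Put
\[
h_k=2^{-k},\qquad \varepsilon_k=20h_k^\eta,\qquad
\mathbb D_k=\{h_k,2h_k,\dots\}\cap[0,T+1].
\]
For large $k$, $u\in\mathbb D_k$ and integers $R\ge k$, let $\cZ(k,u,R)$ be the
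family of Lemma~\ref{lem:nets}(b) for the interval $[u-h_k,u]$ and the step
$\tau=h_k/(2R)$.

\step{An event independent of the initial law.}
Consider the following conditions, for all $u\in\mathbb D_k$ and $R\ge k$.
First, for all $z,z'\in\cZ(k,u,R)\cup\cZ(k,u,R+1)$,
\begin{align}
\sup_{u\le t\le u+5h_k}\Wa\bigl(\Phi_{u,t}(z),\Phi_{u,t}(z')\bigr)
&\le e^{\varepsilon_kR}\,\Wa(z,z'),\label{eq:short}\\
\sup_{u\le t\le u+T}\Wa\bigl(\Phi_{u,t}(z),\Phi_{u,t}(z')\bigr)
&\le e^{2T\tau^{\eta-1}}\Wa(z,z').\label{eq:long}
\end{align}
Second, for all $u'\in\mathbb D_{k+1}$ with $u'\le u-h_k$ and all
$z\in\cZ(k+1,u',2R)$,
\begin{equation}\label{eq:transfer}
\dist\bigl(\Phi_{u',u}(z),\cZ(k,u,R)\bigr)\le e^{-R}.
\end{equation}
For given $k$ and $R$, these are at most $C4^k\exp(CR\tau^{-d/2})$ inequalities.
Apply Lemma~\ref{lem:nets}(a) with $n=10R$ and with $n=T/\tau$, and apply
Lemma~\ref{lem:nets}(b) to the initial law $\Phi_{u',u-h_k}(z)$. The probability
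that a given inequality fails while the relevant events $G$ occur is at most
$\exp(-R\tau^{\eta-\lambda})$. By \eqref{eq:gap}, the union bound is at most
$e^{-R}$ for large $k$, and this is summable over all pairs $R\ge k$.

By the Borel--Cantelli lemma and \eqref{eq:good}, there is an almost surely
finite $k_*\ge4$ such that \eqref{eq:short}--\eqref{eq:transfer} hold for all
$k\ge k_*$. We enlarge $k_*$ so that
$\sum_{k\ge k_*}k\varepsilon_k\le\varepsilon$. Since
$\tau^{\eta-1}=(2R/h_k)^{1-\eta}$, the factor in \eqref{eq:long} is at most
$C_ke^{\varepsilon R}$.

\step{Solutions follow the nets.}
Let $\cP_0$ be a countable dense subset of $\cP$. Fix $\mu\in\cP_0$ and a
rational $s\in[0,T]$, and write $\mu_t=\Phi_{s,t}(\mu)$. Let $u_k$ be the point
of $\mathbb D_k$ in $[s+3h_k,s+4h_k)$. Then $u_k\downarrow s$ and
\[
u_{k+1}\le u_k-h_k,\qquad u_k\le u_{k+1}+5h_{k+1}.
\]
Say that the solution is \emph{captured at level $k$} if
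$\dist(\mu_{u_k},\cZ(k,u_k,R))\le2e^{-R}$ for all $R\ge k$. By
Lemma~\ref{lem:nets}(b), the Borel--Cantelli lemma and \eqref{eq:good}, it is
almost surely captured at all sufficiently large levels.

Suppose that it is captured at a level $k\ge k_*$, and let $z_R$ be the first
nearest point of $\cZ(k,u_k,R)$ to $\mu_{u_k}$. The capture event and the $z_R$
are $\cF^0_{0,u_k}$-measurable. By Proposition~\ref{prop:ito}(ii) and (iii),
$\Phi_{u_k,t}(z_R)\to\mu_t$ in probability on this event, uniformly on bounded
time intervals. As $\Wa(z_R,z_{R+1})\le3e^{-R}$ and $\varepsilon_k\le1/4$,
summing \eqref{eq:short} and \eqref{eq:long} along the sequence gives, almost
surely and for all $R\ge k$,
\begin{align}
\sup_{u_k\le t\le u_k+5h_k}\Wa\bigl(\mu_t,\Phi_{u_k,t}(z_R)\bigr)
&\le6e^{-3R/4},\label{eq:shadow}\\
\sup_{u_k\le t\le u_k+T}\Wa\bigl(\mu_t,\Phi_{u_k,t}(z_R)\bigr)
&\le C_ke^{-(1-\varepsilon)R}.\label{eq:shadowlong}
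\end{align}

Now suppose that the solution is captured at level $k+1$, where $k\ge k_*$, and
let $R\ge k$. By \eqref{eq:shadow} at that level, some
$z\in\cZ(k+1,u_{k+1},2R)$ satisfies
\[
\Wa\bigl(\mu_{u_k},\Phi_{u_{k+1},u_k}(z)\bigr)\le6e^{-3R/2}\le e^{-R}.
\]
Together with \eqref{eq:transfer}, this shows that the solution is captured at
level $k$. By downward induction, almost surely, for all $\mu\in\cP_0$ and all
rational $s\le T$, the solution is captured at every level $k\ge k_*$.

\step{The modulus of continuity.}
Let $\mu,\nu\in\cP_0$, let $\mu_t,\nu_t$ be the solutions started at the same
rational time $s$, and put $\delta_k=\Wa(\mu_{u_k},\nu_{u_k})$. Their nearest
points in $\cZ(k,u_k,R)$ are at distance at most $\delta_k+4e^{-R}$. Hence
\eqref{eq:short} and \eqref{eq:shadow} give, for $R\ge k\ge k_*$,
\[
\sup_{u_k\le t\le u_k+5h_k}\Wa(\mu_t,\nu_t)
\le e^{\varepsilon_kR}\delta_k+16e^{-3R/4}.
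\]
The left side dominates $\delta_{k-1}$, and $\delta_k\to\Wa(\mu,\nu)$ as
$k\to\infty$. Fix an integer $r\ge0$, take $R=r+k$ at level $k$, and iterate.
Since $\sum_{k\ge k_*}\varepsilon_k(r+k)\le\varepsilon(r+1)$, we obtain
\[
\sup_{s\le t\le u_{k_*}}\Wa(\mu_t,\nu_t)
\le Ce^{\varepsilon r}\bigl(\Wa(\mu,\nu)+e^{-3r/4}\bigr).
\]
Optimizing over $r$ bounds this by $C\Wa(\mu,\nu)^{1-4\varepsilon/3}$. In the
same way, \eqref{eq:long} and \eqref{eq:shadowlong} give
\[
\sup_{u_{k_*}\le t\le u_{k_*}+T}\Wa(\mu_t,\nu_t)
\le\inf_{R\ge k_*}C_{k_*}e^{\varepsilon R}\bigl(\delta_{k_*}+e^{-R}\bigr)
\le C'_{k_*}\delta_{k_*}^{1-\varepsilon}.
\]
The index $k_*$ does not depend on $s,\mu,\nu$. This proves (iii) for rational
$s$ and $\mu,\nu\in\cP_0$, with $\theta=(1-\varepsilon)(1-4\varepsilon/3)$.

\step{Extension.}
Let $T\to\infty$ and $\varepsilon\to0$ along sequences. For $\mu\in\cP_0$ take
the modifications of Proposition~\ref{prop:ito}(iv), so that (iii) holds for
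all $s$. The field then extends uniquely to $\cP$, and the extension satisfies
(i) and (iii). It is a modification of $\Phi$ by
Proposition~\ref{prop:ito}(iii). By independence and Fubini's theorem, the two
versions of $\Phi_{u,t}$ also agree almost surely at the random point
$\Phi_{s,u}(\mu)$. Thus (ii) holds almost surely at rational times on $\cP_0$,
and everywhere by continuity.
\end{proof}

\section{Counterexamples}

This section shows that the exponent in Theorem~\ref{thm:flow} cannot be
lowered. In the examples the common noise only translates the population. The
moduli of the Fourier coefficients then decay deterministically, and the
coefficient $f$ can use them as a memory.

\begin{theorem}[Absence of a continuous version]\label{thm:counter}
Let either $d\ge3$, $q=3$ and $1<\gamma<2d/(d+2)$, or $d=2$, $q=1$ and
$\gamma=1$. Let $b=0$ and $\sigma=I_d$. There are a coefficient $f=f(\mu)$, of
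class $C^\gamma$ in the first case and Lipschitz in the second, and a countable
set $\mathcal K\subset\cP$ with the following property. For every $t>0$ there is
a random variable $\delta>0$ such that, almost surely, for every $L$ some
$\mu,\nu\in\mathcal K$ satisfy
\[
E_L(\mu)=E_L(\nu),\qquad \Wa\bigl(\Phi_{0,t}(\mu),\Phi_{0,t}(\nu)\bigr)\ge\delta .
\]
In particular, every modification of $\mu\mapsto\Phi_{0,t}(\mu)$ is almost
surely discontinuous. The densities of the laws in $\mathcal K$, relative to the
uniform law, are trigonometric polynomials with values in $[1/5,9/5]$.
\end{theorem}

\begin{proof}
Put $\beta=\gamma-1$. If $d\ge3$, then $\beta<(d-2)/(d+2)$, and we fix
$a>(d+2)/2$ with $a\beta<(d-2)/2$. If $d=2$, we take $a=4$. For $j\ge1$ let
\[
r_j=2^{-aj},\qquad I_j=(4^{-j},4^{1-j}),\qquad
Q_j=\mathbb Z^d\cap[2^j,2^{j+1})^d .
\]
The set $Q_j$ has $2^{jd}$ elements, and $|k|^2s/2\le8d$ for $k\in Q_j$ and
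$s\in I_j$. So the modes in $Q_j$ survive until the end of $I_j$. We write
$e_1,\dots,e_d$ for the coordinate vectors.

\step{Cutting the noise into pieces.}
We construct sets $\Xi_j\subset Q_j$, a process $Y$ that is a function of
$(W^2,W^3)$, and smooth functions $\chi_k(s,y)\in[0,1]$, $k\in\Xi_j$, supported
in $s\in I_j$. If $d=2$, the variables $Y$ and $y$ are absent. Each point will
lie in at most four of the supports, and the derivatives of $\chi_k$ of order
$n\le2$ will be bounded by $Cr_j^{-n}$. The main requirement is that the
integrals $\zeta_k=\int\chi_k(s,Y_s)\,dW^1_s$ satisfy
\begin{equation}\label{eq:gain}
\liminf_{j\to\infty}\ r_j^\beta\sum_{k\in\Xi_j}\zeta_k^+>\frac13
\qquad\text{almost surely.}
\end{equation}
Fix a smooth $\vartheta:\R\to[0,1]$, supported in $(1,4)$ and equal to one on
$[2,3]$.

If $d=2$, take $\Xi_j=Q_j$, and let the $\chi_k$ be $4^j$ translates of
$\vartheta(16^js)$ with disjoint supports in $I_j$. The $\zeta_k$ are independent
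centred Gaussian variables with variances in $[16^{-j},3\cdot16^{-j}]$. The sum
in \eqref{eq:gain} has mean at least $(2\pi)^{-1/2}>1/3$ and variance at most
$3\cdot4^{-j}$. Chebyshev's inequality and the Borel--Cantelli lemma give
\eqref{eq:gain}.

If $d\ge3$, let $Y_s=(\iota(W^2_s),\iota(W^3_s))$, where $\iota$ is smooth,
$2\pi$-periodic and equal to the identity on $[-1,1]$. Near time zero, $Y$
coincides with a planar Brownian motion. Fix a smooth $\chi:\R^2\to[0,1]$,
supported in $(-1,1)^2$ and equal to one on $[-1/2,1/2]^2$. There are at most
$2^{jd}$ points $l\in\mathbb Z^2$ with $|l|_\infty\le2^{jd/2}/3$. Index them as
$l(k)$ by a subset $\Xi_j$ of $Q_j$, and put
\[
\chi_k(s,y)=\vartheta(4^js)\,\chi\bigl(y/w_j-l(k)\bigr),\qquad
w_j=j\,2^{-j(d+2)/2}.
\]
Given $(W^2,W^3)$, the $\zeta_k$ are jointly Gaussian and centred, with
variances $\ell_k=\int\chi_k(s,Y_s)^2ds$. The squares on which the spatial
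factors equal one cover $\{|y|_\infty\le j2^{-j}/6\}$. By the law of the
iterated logarithm, $Y$ stays in this set during $I_j$ for all large $j$, and
then $\sum_{k\in\Xi_j}\ell_k\ge4^{-j}$.

From any starting point, planar Brownian motion spends an expected time at most
$Cjw_j^2$ in a square of side $2w_j$ before time one. By Khasminskii's lemma,
this time exceeds $j^3w_j^2$ with probability at most $2e^{-cj^2}$. A union
bound shows that almost surely $\max_{k\in\Xi_j}\ell_k\le j^3w_j^2$ for all large
$j$, and therefore
\[
\sum_{k\in\Xi_j}\sqrt{\ell_k}\ge\frac{4^{-j}}{j^{3/2}w_j}=j^{-5/2}\,2^{j(d-2)/2}.
\]
The conditional mean of $\sum_{k\in\Xi_j}\zeta_k^+$ is $(2\pi)^{-1/2}$ times the
left side. Each $\zeta_k$ is conditionally correlated with at most eight
others, so the conditional variance is at most $9\sum\ell_k\le C4^{-j}$. Almost
surely, the sum is therefore within one of its conditional mean for all large
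$j$. Since $a\beta<(d-2)/2$, the limit in \eqref{eq:gain} is infinite.

\step{The initial laws.}
By the Salem--Zygmund inequality \cite[Chapter~6]{Kahane}, for every subset of
$Q_j$ there are signs such that the sum of $\pm\cos(k\cdot x)$ over this subset
is bounded by $C\sqrt j\,2^{jd/2}$ uniformly in $x$. Fix such signs for each
subset. Let $c_j=c\,j^{-2}2^{-jd/2}$. For a finite set
$\Sigma\subset\bigcup_j\Xi_j$ put
\[
\rho_\Sigma(x)=1+\frac15\sum_{i=1}^q\cos x_i
+\sum_{j\ge1}c_j\sum_{k\in\Sigma\cap\Xi_j}\pm\cos(k\cdot x).
\]
If $c$ is small enough, the double sum is bounded by $1/5$ for every $\Sigma$.
Let $\mu^{\Sigma,n}$ have density $\rho_\Sigma(x-r_ne_1)$, and let $\mathcal K$
be the set of all these laws, with $n\ge1$.

\step{The coefficient.}
We take $f(\mu)w=g(\mu)w^1e_1+\sum_{i=2}^qw^ie_i$ with a scalar function $g$.
Whatever the Lipschitz function $g$, the solution started from $\mu^{\Sigma,n}$
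is a translate of the heat flow. With $v_s=r_n+\int_0^sg(\mu_u)\,dW^1_u$, it
satisfies
\begin{equation}\label{eq:modes}
\widehat\mu_s(e_1)=\tfrac1{10}e^{-s/2+iv_s},\qquad
\widehat\mu_s(e_m)=\tfrac1{10}e^{-s/2+iW^m_s},\qquad
|\widehat\mu_s(k)|=\tfrac12c_j1_\Sigma(k)e^{-|k|^2s/2}
\end{equation}
for $2\le m\le q$ and $k\in\Xi_j$. We can therefore choose smooth functions
$\mathsf t,\mathsf s,\mathsf y$ of $(\widehat\mu(e_m))_{m\le q}$, independently
of $g$, such that along these solutions
\[
\mathsf t(\mu_s)=s,\qquad \mathsf s(\mu_s)=\sin v_s,\qquad \mathsf y(\mu_s)=Y_s
\qquad\text{for }s\le1,
\]
and $\mathsf t(\mu_s)\ge1$ for $s\ge1$. Let $\psi:\mathbb C\to[0,1]$ be smooth,
with $\psi(0)=0$ and $\psi(z)=1$ for $|z|\ge e^{-8d}/2$. With
$\Lambda=9\cdot2^a+3$, define
\[
g(\mu)=\Lambda\sum_{j\ge1}\sum_{k\in\Xi_j}r_j^\gamma\,
\chi_k\bigl(\mathsf t(\mu),\mathsf y(\mu)\bigr)\,
\psi\Bigl(\frac{\widehat\mu(k)}{c_j}\Bigr)\,
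\tanh\Bigl(\frac{\mathsf s(\mu)}{r_j}\Bigr).
\]

The Lions derivative of $\widehat\mu(k)$ is $ike^{ik\cdot y}$, and
$|k|/c_j\le Cj^22^{j(d+2)/2}\le C/r_j$. Hence the Lions derivative of each
summand is bounded by $Cr_j^\beta$ and is Lipschitz in $(\mu,y)$ with constant
$Cr_j^{\beta-1}$. The summands thus have uniformly bounded Lipschitz constants,
and their derivatives have uniformly bounded $\beta$-H\"older constants. Each
$\mu$ lies in the support of at most four summands, so at most eight contribute
to a difference of two values. It follows that $g$ is Lipschitz. If $\beta>0$,
the series of derivatives converges uniformly, and $g$ is of class $C^\gamma$.

\step{Amplification.}
Let $\phi_j(v)=r_j\tanh(\sin v/r_j)$. By \eqref{eq:modes}, the position
$v=v^{\Sigma,n}$ is constant near time zero and after time one, and on $I_j$ it
solves
\[
dv_s=\Lambda r_j^\beta\,\phi_j(v_s)\sum_{k\in\Sigma\cap\Xi_j}\chi_k(s,Y_s)\,dW^1_s .
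\]
We have $|\phi_j'|\le1$ and $\phi_j(0)=\phi_j(\pi)=0$, so $v$ is a martingale
with values in $(0,\pi)$. Put $\Theta_j(v)=\int_{r_j}^vdy/\phi_j(y)$. It\^o's
formula gives
\begin{equation}\label{eq:lamperti}
\Theta_j(v_{4^{1-j}})-\Theta_j(v_{4^{-j}})
\ge\Lambda r_j^\beta\sum_{k\in\Sigma\cap\Xi_j}\zeta_k-24\Lambda^24^{-j}.
\end{equation}
Moreover, $\E^0v^{\Sigma,n}_t=r_n$ is summable in $n$, so
\begin{equation}\label{eq:tozero}
v^{\Sigma,n}_t\to0\quad\text{as }n\to\infty,\text{ for each fixed }\Sigma .
\end{equation}
There are countably many pairs $(\Sigma,n)$. Hence \eqref{eq:lamperti} and
\eqref{eq:tozero} hold for all of them outside one null set, and we may now
choose $\Sigma$ as a function of the noise.

By \eqref{eq:gain} there is a random $j_0\ge2$ such that $4^{1-j_0}\le t$ and,
for all $j\ge j_0$,
\[
\Lambda r_j^\beta\sum_{k\in\Xi_j}\zeta_k^+-24\Lambda^24^{-j}
\ge\frac\Lambda3-1=3\cdot2^a .
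\]
On $[r_j,r_{j-1}]$ we have $\phi_j\ge r_j\tanh(1/2)\ge r_j/3$, so
$\Theta_j(r_{j-1})\le3\cdot2^a$. For $n\ge j_0$ let
\[
\Sigma_n=\bigcup_{j=j_0}^n\{k\in\Xi_j:\zeta_k>0\},\qquad v=v^{\Sigma_n,n}.
\]
Then $v_{4^{-n}}=r_n$. For $j_0\le j\le n$, \eqref{eq:lamperti} shows that
$v_{4^{-j}}\ge r_j$ implies $v_{4^{1-j}}\ge r_{j-1}$. After time $4^{1-j_0}$ the
position is constant. Consequently
\[
r_{j_0-1}\le v^{\Sigma_n,n}_t<\pi\qquad\text{for all }n\ge j_0 .
\]

\step{Conclusion.}
It suffices to treat integers $L\ge j_0$. For $n>L$ put $\mu=\mu^{\Sigma_n,n}$
and $\nu=\mu^{\Sigma_L,n}$. These laws differ only in frequencies with
$|k|\ge2^{L+1}$, so $E_L(\mu)=E_L(\nu)$. By \eqref{eq:modes} and
\eqref{eq:tozero}, for $n$ large enough,
\[
\Wa\bigl(\Phi_{0,t}(\mu),\Phi_{0,t}(\nu)\bigr)
\ge\frac{e^{-t/2}}{10}\bigl|e^{iv_t^{\Sigma_n,n}}-e^{iv_t^{\Sigma_L,n}}\bigr|
\ge\delta:=\frac{e^{-t/2}}{20}\bigl|e^{ir_{j_0-1}}-1\bigr| .
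\]
The two initial densities differ by at most $C\sum_{j>L}j^{-3/2}$, which tends
to zero as $L\to\infty$. Any modification of $\Phi_{0,t}$ agrees with it on the
countable set $\mathcal K$ almost surely. It is therefore not uniformly
continuous, and hence not continuous on the compact space $\cP$.
\end{proof}

\begin{remark}[Euclidean state space]
The coefficient $f$ is also defined for laws on $\R^d$, through their Fourier
coefficients at integer frequencies. Place the densities above on the cube
$[0,2\pi]^d$. The conditional laws then project onto those of
Theorem~\ref{thm:counter}, and the pairs of initial laws in the last step
approach each other in every $\mathcal W_m$. So no version of the conditional
law map is continuous on the compact set of laws supported in the cube. In
particular, for each $\gamma<2$, the continuity in \cite[Proposition~1]{AHR}
does not extend to all bounded $C^\gamma$ coefficients once $d$ is large.
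\end{remark}

\section{Conditional cylindrical approximation uniformly in the initial law}

We return to the networks of Section~2.4. The error in \cite[Theorem~1]{AHR} is
averaged over a training distribution of initial laws. Here we take the
supremum over all initial laws inside the expectation. Once
Theorem~\ref{thm:flow} is available, the construction of the network follows
\cite[Lemmas~1 and~2]{AHR}.

\begin{theorem}[Uniform approximation]\label{thm:net}
Fix $t>0$.
\begin{enumerate}
\item[(a)] Assume the hypotheses of Theorem~\ref{thm:flow}, and let $\Phi$ be the
continuous modification. Let $V:\T^d\times\cP\to\R$ be continuous and let
$\varepsilon>0$. There are $L,M$, a mixture density network $\widehat N$ and a
cylindrical network $(\Psi,\varphi)$ such that
$\mathsf m(\mu)=\widehat N(E_L(\mu),S_M)$ satisfies
\[
\E^0\sup_{\mu\in\cP}\Wa\bigl(\Phi_{0,t}(\mu),\mathsf m(\mu)\bigr)^2\le\varepsilon,
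\qquad
\E^0\sup_{x,\mu}\Bigl|V\bigl(x,\Phi_{0,t}(\mu)\bigr)
-\Psi\Bigl(x,\int\varphi\,d\mathsf m(\mu)\Bigr)\Bigr|^2\le\varepsilon .
\]
\item[(b)] For the equations of Theorem~\ref{thm:counter} there is $c_t>0$ such
that, for every $L$ and every measurable $\cP$-valued map $N$,
\[
\E^0\sup_{\mu\in\mathcal K}\Wa\bigl(\Phi_{0,t}(\mu),N(E_L(\mu),W)\bigr)^2\ge c_t .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The cylindrical layer.}
The Fourier moments separate the points of $\cP$. By the Stone--Weierstrass
theorem and the universal approximation theorem \cite{Hornik}, some cylindrical
network is within $\sqrt\varepsilon/2$ of $V$ on the compact set
$\T^d\times\cP$. This network is Lipschitz in the measure. It therefore
suffices to prove the first inequality of (a) with an arbitrary tolerance.

\step{Reduction to a compact set of scenarios.}
Let $\theta\in(0,1)$. By Theorem~\ref{thm:flow}, $\Phi_{0,t}$ is almost surely a
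measurable function of $W|_{[0,t]}$ with values in the Polish space
$C(\cP,\cP)$. By Lusin's theorem, this function is continuous on a compact set
$K\subset C([0,t];\R^q)$ of Wiener measure at least $1-\theta^2$. Thus
$(\mu,w)\mapsto\Phi_{0,t}(\mu)(w)$ is jointly continuous on $\cP\times K$.

\step{The conditional law network.}
Cover $\cP$ by finitely many open balls of radius $\theta$, centred at wrapped
Gaussian mixtures $m_1,\dots,m_J$. Take a subordinate partition of unity, and
mix it with the uniform weights in proportion $\theta$. This gives continuous,
strictly positive weights $\pi_j$ with
$\Wa(\nu,\sum_j\pi_j(\nu)m_j)\le C\theta$ for all $\nu\in\cP$.

The functionals $\int_0^ts^nw^i_s\,ds$ are continuous and separate paths, and
along $W$ they are linear combinations of signature coordinates of level $n+2$.
Together with the Fourier moments they separate the points of $\cP\times K$. By
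the two approximation theorems just used, the continuous functions
$\log\pi_j(\Phi_{0,t}(\mu)(w))$ are uniform limits on $\cP\times K$ of networks in
finitely many of these features. A softmax layer then gives a network
$\widehat N$ with error at most $C\theta$ on $\cP\times K$. Outside $K$ the error
is at most the diameter of $\cP$. The expectation is thus at most $C\theta^2$,
which proves (a).

\step{The lower bound.}
The map $N$ takes the same value at the two laws given by
Theorem~\ref{thm:counter}. Its error is therefore at least $\delta/2$ at one of
them, and (b) holds with $c_t=\E^0[\delta^2]/4$.
\end{proof}

\end{document}
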